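# Short Proofs of the Error Bounds for Quadratic Models in Derivative-free Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Hare, and Roberts proved that minimum norm (MN), minimum Frobenius norm (MFN), and interpolating quadratic generalized simplex derivative (QS) models are fully linear, with no assumption on the model Hessian. They also bounded the directional Hessian error on symmetric sample sets. We give a simpler, self-contained proof of these bounds, with constants no larger than the original ones. A change of variables produces one interpolant that controls the MN and MFN Hessians together, so no optimality conditions are needed. The directional bounds then follow from a central difference and the triangle inequality. A projection argument also recovers the conditions under which the three models coincide.

## 1 Introduction

Model-based derivative-free optimization (DFO) replaces an objective $f$ by a polynomial built from its values on a sample set of radius $\Delta$. The usual convergence theory asks for *fully linear* models, whose values and gradients have errors $\mathcal O(\Delta^2)$ and $\mathcal O(\Delta)$ [7]. A quadratic interpolant has this property if the sample directions span the space and its Hessian is bounded [7, Thm. 5.4]. The task is therefore to bound the Hessian.

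For the MFN model [5], such bounds appear in [7, 11, 12], and bounds for particular stencils appear in [3]. For the MN model [8], the question was left open in [12]. Chen, Hare, and Roberts [2] answered it and also treated the QS model [1]. Their main result is that all three models are fully linear with explicit constants [2, Thms. 20, 23, 25], together with a directional refinement for the Hessians [2, Thms. 33, 39]. This paper simplifies the proof of both parts.

We start with the fully linear bounds. The proof in [2] derives the Karush–Kuhn–Tucker (KKT) system of the MFN problem and imports a multiplier estimate from [11]. It then bounds the MFN Hessian, proves that the MFN model is fully linear, uses this to bound the MFN gradient, and finally compares the MN model with the MFN model. Our proof replaces this chain by one step. In suitable variables, the interpolation conditions form a linear system whose matrix is independent of $\Delta$ and whose right-hand side is bounded. Its least norm solution bounds both Hessians at once (Theorem 6).

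For the directional bounds, [2] estimates mixed Hessian terms through a seven-point polarization identity, two lemmas on integral remainders, and full linearity. None of these is needed: the triangle inequality gives a better constant. One argument then covers the MN Hessian, the MFN Hessian, and the generalized simplex Hessian (Theorem 13).

We also reprove the coincidence theorems of [2], replacing two matrix KKT analyses by Pythagoras' theorem (Theorem 16). Throughout, we use only linear algebra and Taylor's theorem. Two steps of [2] were already elementary and are retained in substance, in Theorems 8 and 18.

Section 2 fixes notation. Sections 3 and 4 prove the fully linear and directional bounds. Section 5 treats the relationships among the models, and Section 6 concludes.

## 2 Notation and Background

### 2.1 Notation

Our notation is close to that of [2]. The symbols $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_\infty$ denote the Euclidean, $\ell_1$, and $\ell_\infty$ norms and the operator norms they induce. The Frobenius norm is $\|\cdot\|_F$, the Moore–Penrose inverse is $A^\dagger$, the space of symmetric matrices is $S_n(\mathbb R)$, and $[m]=\{1,\dots,m\}$. For a non-zero matrix $A$, let $\Delta_A$ be its largest column norm and $\overline A=A/\Delta_A$. All matrices of directions are assumed to be non-zero.

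Given $f:\mathbb R^n\to\mathbb R$ and a sample set $Y=\{x^0,\,x^0+d^i:i\in[m]\}$, write
$$D^Y=[d^1\cdots d^m],\qquad \Delta=\Delta_{D^Y},\qquad \bar d^i=d^i/\Delta .$$
We identify a pair $(\alpha,H)$ with the quadratic
$$Q(x^0+d)=f(x^0)+\alpha^\top d+\tfrac12 d^\top Hd,$$
and call it an *interpolant* if $Q=f$ on $Y$.

### 2.2 The three models

**Definition 1** ([1, 9]). Let $S=[s^1\cdots s^p]$, and let $\delta_f(x;S)$ have entries $f(x+s^i)-f(x)$. The *generalized simplex gradient* (GSG) is
$$\nabla_s f(x;S)=(S^\top)^\dagger\delta_f(x;S).$$
For $T_i\in\mathbb R^{n\times q_i}$, $i\in[p]$, the *generalized simplex Hessian* (GSH) is
$$\nabla_s^2f(x^0;S;T_{1:p})=(S^\top)^\dagger\delta_f^2,$$
where row $i$ of $\delta_f^2$ is $\big(\nabla_sf(x^0+s^i;T_i)-\nabla_sf(x^0;T_i)\big)^\top$. In a *QS model*, $\alpha$ is a linear combination of GSGs, $H$ is a linear combination of GSHs, and $Y$ is the set of points used.

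The matrix $H$ of a QS model may be non-symmetric. In all cases $\nabla^2Q=\frac12(H+H^\top)$, so $\|\nabla^2Q\|\le\|H\|$.

**Definition 2** ([1, 5, 8]). Among the interpolants with $H\in S_n(\mathbb R)$, an *MN model* minimizes $\|\alpha\|^2+\|H\|_F^2$ and an *MFN model* minimizes $\|H\|_F^2$.

A non-empty affine subspace of a Euclidean space has exactly one point of least norm. Hence both models exist as soon as an interpolant exists, and the MN model and the MFN Hessian are then unique.

## 3 Fully linear error bounds

A model $Q$ is *fully linear* with constants $\kappa^{ef},\kappa^{eg}$ if, whenever $\|x-x^0\|\le\Delta$,
$$|f(x)-Q(x)|\le\kappa^{ef}\Delta^2,\qquad \|\nabla f(x)-\nabla Q(x)\|\le\kappa^{eg}\Delta .$$
The constants may depend on the normalized directions. They must otherwise be uniform over the centres $x^0$ considered and over $\Delta\in(0,\overline\Delta]$. The hypotheses are those of [2].

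**Assumption 3.** The matrix $D^Y$ has rank $n$.

**Assumption 4.** The function $f$ is differentiable and $\nabla f$ is $L$-Lipschitz.

We use Taylor's theorem in the following form [10, Lem. 1.2.3]. If $\nabla\phi$ is $M$-Lipschitz, then
$$|\phi(x+d)-\phi(x)-\nabla\phi(x)^\top d|\le\tfrac M2\|d\|^2. \tag{1}$$

The first lemma is the classical reduction to a Hessian bound; compare [7, Thm. 5.4] and [2, Thm. 17]. We prove it by applying (1) to the error itself.

**Lemma 5.** *Suppose that Assumptions 3 and 4 hold, and put $\gamma=\sqrt n\,\big\|\overline{D^Y}^{\dagger}\big\|_1$. Every interpolant with $\|H\|\le\kappa$ is fully linear with*
$$\kappa^{ef}=\tfrac12(L+\kappa)(\gamma+1),\qquad \kappa^{eg}=\tfrac12(L+\kappa)(\gamma+2). \tag{2}$$

*Proof.* The function $\phi=f-Q$ vanishes on $Y$, and its gradient is Lipschitz with constant $M=L+\kappa$. Let $w=\nabla\phi(x^0)$. By (1), $|w^\top\bar d^i|\le M\Delta/2$ for all $i$. Assumption 3 gives $w=\big(\overline{D^Y}^\dagger\big)^\top\overline{D^Y}^\top w$, so
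$$\|w\|\le\sqrt n\,\|w\|_\infty\le\gamma M\Delta/2 .$$
For $\|x-x^0\|\le\Delta$, we have $|\phi(x)|\le\|w\|\Delta+M\Delta^2/2$ and $\|\nabla\phi(x)\|\le\|w\|+M\Delta$. These are the claimed bounds. ∎

### 3.1 Error bounds of MN and MFN models

Equip $\mathbb R^n\times S_n(\mathbb R)$ with the norm $(\|a\|^2+\|G\|_F^2)^{1/2}$, and define a linear map $\mathcal A$ from this space to $\mathbb R^m$ by
$$\mathcal A(a,G)_i=2a^\top\bar d^i+\tfrac12(\bar d^i)^\top G\bar d^i .$$
It depends only on the normalized directions. The factor 2 is a convenience for Subsection 3.3.

**Theorem 6.** *Suppose that Assumption 4 holds and an interpolant exists. Let $\kappa^g\ge\|\nabla f(x^0)\|$ and $\overline\Delta\ge\Delta$, and define*
$$\kappa_{\rm MFN}=\tfrac L2\sqrt m\,\|\mathcal A^\dagger\|,\qquad \kappa_{\rm MN}=\sqrt{(\kappa^g+2\kappa_{\rm MFN}\overline\Delta)^2+\kappa_{\rm MFN}^2}.$$
*For $\mathcal X\in\{\mathrm{MN},\mathrm{MFN}\}$, the Hessian of the $\mathcal X$ model satisfies $\|H_{\mathcal X}\|\le\|H_{\mathcal X}\|_F\le\kappa_{\mathcal X}$. If Assumption 3 also holds, the model is fully linear with the constants (2) for $\kappa=\kappa_{\mathcal X}$.*

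*Proof.* Let $g=\nabla f(x^0)$. The pair $(g+2\Delta a,\,G)$ is an interpolant exactly when
$$\mathcal A(a,G)=r,\qquad\text{where}\quad r_i=\frac{f(x^0+d^i)-f(x^0)-g^\top d^i}{\Delta^2}.$$
This system is consistent by hypothesis, so $(a,G)=\mathcal A^\dagger r$ solves it. By (1), $|r_i|\le L/2$, and therefore $\|a\|$ and $\|G\|_F$ are at most $\kappa_{\rm MFN}$. Comparing each minimizer with this interpolant gives
$$\|H_{\rm MFN}\|_F\le\|G\|_F\le\kappa_{\rm MFN},\qquad \|H_{\rm MN}\|_F^2\le\|g+2\Delta a\|^2+\|G\|_F^2\le\kappa_{\rm MN}^2 .$$
Lemma 5 completes the proof. ∎

If $\kappa^g$ bounds $\|\nabla f\|$ on a compact set $K$, the MN constants are uniform over $x^0\in K$, as in [2, Thm. 23]. The MFN constants involve neither $\kappa^g$ nor $\overline\Delta$.

**Remark 7.** The ingredients have precedents. The linear Taylor polynomial is subtracted in the MFN analyses of [7, Thm. 5.7] and [12], and scaled interpolation matrices measure geometry in [6]. In [2, Thm. 22], the MN model is compared with a feasible point, namely the MFN model. The saving here comes from choosing a feasible point whose gradient and Hessian are both bounded by construction.

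### 3.2 Error bounds of QS models

The estimate in this subsection follows [2, Thm. 24]. Define
$$c(S,T_{1:p})=\big\|\overline S^\dagger\big\|\Big(\sum_{i=1}^p q_i\big\|\overline{T_i}^\dagger\big\|^2\Big)^{1/2}.$$

**Theorem 8.** *Suppose that Assumption 4 holds. A QS model with $H=\sum_k\beta_k\nabla_s^2f(x^0;S^k;T^k_{1:p^k})$ satisfies*
$$\|H\|\le\kappa_{\rm QS}:=L\sum_k|\beta_k|\,c(S^k,T^k_{1:p^k}).$$
*If it is an interpolant and Assumption 3 holds, it is fully linear with the constants (2) for $\kappa=\kappa_{\rm QS}$.*

*Proof.* Consider one GSH. The function $h_i=f(\cdot+s^i)-f$ has gradient norm at most $L\Delta_S$, so the entries of $\delta_{h_i}(x^0;T_i)$ are at most $L\Delta_S\Delta_{T_i}$ in absolute value. Row $i$ of $\delta_f^2$ is $\nabla_sh_i(x^0;T_i)^\top$, and thus has norm at most $L\Delta_S\sqrt{q_i}\,\|\overline{T_i}^\dagger\|$. The GSH therefore has norm at most $\|S^\dagger\|\,\|\delta^2_f\|_F\le L\,c(S,T_{1:p})$. Sum over $k$ and apply Lemma 5. ∎

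### 3.3 Comparison of constants

Full linearity is now proved. This subsection only checks that nothing has been lost in the constants.

The analysis in [2] assumes that $Y$ is poised for MFN interpolation, which includes the existence of an interpolant. Its constants are written in terms of the inverse of
$$F=\begin{bmatrix}P&\overline{D^Y}^\top\\ \overline{D^Y}&0\end{bmatrix},\qquad P_{ij}=\tfrac14\big((\bar d^i)^\top\bar d^j\big)^2 .$$
Marked here with hats, they are
$$\hat\kappa_{\rm MFN}=\tfrac L4m\|F^{-1}\|_\infty,\qquad \hat\kappa_{\rm MN}=\sqrt{(\kappa^g+\hat\kappa^{eg}_{\rm MFN}\overline\Delta)^2+\hat\kappa_{\rm MFN}^2},\qquad \hat\kappa_{\rm QS}=\kappa_{\rm QS},$$
$$\hat\kappa^{ef}_{\mathcal X}=\tfrac12(L+\hat\kappa_{\mathcal X})(\gamma+1),\qquad \hat\kappa^{eg}_{\mathcal X}=2\hat\kappa^{ef}_{\mathcal X}+2\hat\kappa_{\mathcal X}.$$

**Proposition 9.** *Each constant in Theorems 6 and 8 is at most its hatted counterpart, whenever the latter is defined.*

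*Proof.* The constants (2) increase with $\kappa$ and satisfy $\kappa^{eg}\le2\kappa^{ef}$. Also, $2\hat\kappa_{\rm MFN}\le\hat\kappa^{eg}_{\rm MFN}$. It therefore suffices to show $\kappa_{\rm MFN}\le\hat\kappa_{\rm MFN}$ when $F$ is invertible.

For any $r\in\mathbb R^m$, let $(\lambda,z)=F^{-1}(r,0)$. The equation $P\lambda+\overline{D^Y}^\top z=r$ says that $\mathcal A$ maps $\big(\frac12z,\ \frac12\sum_j\lambda_j\bar d^j(\bar d^j)^\top\big)$ to $r$. Since $\mathcal A^\dagger r$ is the preimage of least norm,
$$\|\mathcal A^\dagger r\|^2\le\tfrac14\big(\|z\|^2+\|\lambda\|_1^2\big)\le\tfrac m4\|F^{-1}\|^2\|r\|^2 .$$
As $F^{-1}$ is symmetric, $\|F^{-1}\|\le\|F^{-1}\|_\infty$. Thus $\|\mathcal A^\dagger\|\le\frac{\sqrt m}2\|F^{-1}\|_\infty$, as required. ∎

## 4 Directional Hessian error bounds with structured $Y$

We now specialize to symmetric sample sets and smoother objectives.

**Assumption 10.** The sample set is $Y=\{x^0,\,x^0\pm d^i:i\in[p]\}$.

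**Assumption 11.** The function $f$ is twice differentiable and $\nabla^2f$ is $L_2$-Lipschitz.

Let $D=[d^1\cdots d^p]$. We treat together the two cases studied in [2, Sec. 4]:

- **(a)** An interpolant exists and $H=H_{\mathcal X}$, where $\mathcal X\in\{\mathrm{MN},\mathrm{MFN}\}$.
- **(b)** The matrix $D$ has full column rank and $H=\nabla_s^2f(x^0;D;T_{1:p})$, where $T_i=[-d^i]$.

In both cases, write
$$E=H-\nabla^2f(x^0),\qquad \varepsilon=\tfrac13L_2\Delta,\qquad \sigma_i=f(x^0+d^i)-2f(x^0)+f(x^0-d^i).$$
Along a sample direction, the error is that of a central difference, as in [2, Lems. 31, 37].

**Lemma 12.** *Under Assumptions 10 and 11, in both cases $|(d^i)^\top Ed^i|\le\varepsilon\|d^i\|^2$ for all $i\in[p]$.*

*Proof.* In case (a), adding the interpolation conditions at $x^0\pm d^i$ gives $(d^i)^\top Hd^i=\sigma_i$. In case (b), we have $\nabla_sf(x;T_i)=\big(f(x)-f(x-d^i)\big)d^i/\|d^i\|^2$ and $D^\top(D^\top)^\dagger=I_p$. Hence
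$$(d^i)^\top H=\text{row $i$ of }\delta_f^2=\frac{\sigma_i}{\|d^i\|^2}(d^i)^\top, \tag{3}$$
and again $(d^i)^\top Hd^i=\sigma_i$.

The second-order Taylor polynomial of $f$ at $x^0$ has error at most $L_2\|d\|^3/6$ at $x^0+d$ [10, Lem. 1.2.4]. Adding the expansions for $d=\pm d^i$ gives
$$|\sigma_i-(d^i)^\top\nabla^2f(x^0)d^i|\le\tfrac13L_2\|d^i\|^3\le\varepsilon\|d^i\|^2.\qquad ∎$$

**Theorem 13.** *Suppose that Assumptions 10 and 11 hold. In case (a), suppose also that Assumption 4 holds and put $b=L+\kappa_{\mathcal X}$. In case (b), put $b=\|\nabla^2f(x^0)\|+\varepsilon$. Then*
$$|(d^i)^\top Ed^j|\le b\,\|d^i\|\,\|d^j\|\qquad\text{for all }i,j\in[p]. \tag{4}$$
*Moreover, for every non-zero $d\in\operatorname{col}(D)$, with $v=D^\dagger d$,*
$$\frac{|d^\top Ed|}{\|d\|^2}\le\big\|\overline D^\dagger\big\|^2\Big(\varepsilon+b\,\frac{\|v\|_1^2-\|v\|_\infty^2}{\|v\|^2}\Big)\le\big\|\overline D^\dagger\big\|^2\Big(\varepsilon+b\Big(p-\frac1p\Big)\Big). \tag{5}$$

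*Proof.* In case (a), Theorem 6 gives $\|E\|\le\|H\|+\|\nabla^2f(x^0)\|\le b$, which implies (4).

In case (b), let $u=d^i/\|d^i\|$. The component of $E^\top u$ along $u$ has length at most $\varepsilon$ by Lemma 12. By (3), $H^\top u$ is parallel to $u$, so the component of $E^\top u$ orthogonal to $u$ is that of $-\nabla^2f(x^0)u$. Thus $\|E^\top u\|\le b$, and (4) follows.

Since $d=Dv$, we have $d^\top Ed=\sum_{i,j}v_iv_j(d^i)^\top Ed^j$. Choose $k$ with $|v_k|=\|v\|_\infty$. Apply Lemma 12 to the term $i=j=k$, and (4) to all other terms:
$$|d^\top Ed|\le\Delta^2\Big(\varepsilon\|v\|_\infty^2+b\big(\|v\|_1^2-\|v\|_\infty^2\big)\Big).$$
The first inequality in (5) follows from $\Delta\|v\|\le\|\overline D^\dagger\|\,\|d\|$ and $\|v\|_\infty\le\|v\|$. The second follows from $\|v\|_1^2\le p\|v\|^2$ and $\|v\|_\infty^2\ge\|v\|^2/p$. ∎

**Remark 14.** In case (b), inequalities (4) and (5) are exactly [2, Lem. 38 and Thm. 39].

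In case (a), [2] assumes $\operatorname{col}(D)=\mathbb R^n$, so the supremum of the left side of (5) is $\|E\|$. The bounds of [2, Thm. 33] are (5) with $b$ replaced by $\hat b=4\hat\kappa^{ef}_{\mathcal X}+2\varepsilon$. The bound of [2, Lem. 32] is (4) with right side $\hat b\Delta^2$. Proposition 9 gives $b\le2\hat\kappa^{ef}_{\mathcal X}\le\hat b/2$, so both results follow, with this coefficient at least halved.

**Remark 15.** In case (a), let $w$ be a unit vector at angle $\theta$ to a unit sample direction $u$. Since $w^\top Ew-u^\top Eu=(w-u)^\top E(w+u)$ and $\|w-u\|\,\|w+u\|=2\sin\theta$, we have
$$|w^\top Ew|\le\varepsilon+2b\sin\theta .$$
The error thus remains $\mathcal O(\Delta)$ within an angle $\mathcal O(\Delta)$ of any sample direction.

## 5 Relationships among MN, MFN, and QS models

This section recovers the coincidence theorems of [2]. It requires no smoothness of $f$.

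### 5.1 The case $T_{1:p}=T$

Suppose that every $T_i$ equals $T=[t^1\cdots t^q]$, and that
$$Y=\{x^0,\ x^0+s^i,\ x^0+t^j,\ x^0+s^i+t^j: i\in[p],\ j\in[q]\}.$$
By Definition 1, $\nabla_s^2f(x^0;S;T)=(S^\top)^\dagger CT^\dagger$, where
$$C_{ij}=f(x^0+s^i+t^j)-f(x^0+s^i)-f(x^0+t^j)+f(x^0).$$

The next theorem contains [2, Thms. 46, 47]. Its proof combines two known ideas. The GSH approximates a projected Hessian [9], and least norm models discard components outside the span of the sample directions [1, Thms. 1, 2].

**Theorem 16.** *Suppose that $\operatorname{col}(S)=\operatorname{col}(T)$ and an interpolant exists. Let*
$$\alpha^*=\nabla_sf(x^0;S)-\tfrac12(S^\top)^\dagger\operatorname{diag}(CT^\dagger S),\qquad H^*=\nabla_s^2f(x^0;S;T).$$
*The MN model is $(\alpha^*,H^*)$. The MFN models are the pairs $(\alpha^*+z,H^*)$ with $z\perp\operatorname{col}(S)$. In particular, if the MFN model is unique, it equals the MN model.*

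*Proof.* Let $\Pi=(S^\top)^\dagger S^\top=TT^\dagger$ be the orthogonal projector onto $\operatorname{col}(S)$. For any interpolant $(\alpha,H)$ with $H$ symmetric,
$$C=S^\top HT,\qquad CT^\dagger S=S^\top HS,\qquad \delta_f(x^0;S)=S^\top\alpha+\tfrac12\operatorname{diag}(S^\top HS).$$
Hence $(\alpha^*,H^*)=(\Pi\alpha,\Pi H\Pi)$. This pair is an interpolant, because $\Pi$ fixes every sample direction. The maps $\alpha\mapsto\Pi\alpha$ and $H\mapsto\Pi H\Pi$ are orthogonal projections, so
$$\|\alpha\|^2=\|\alpha^*\|^2+\|\alpha-\alpha^*\|^2,\qquad \|H\|_F^2=\|H^*\|_F^2+\|H-H^*\|_F^2 .$$
This identifies the MN model and the MFN Hessian. Finally, $(\alpha^*+z,H^*)$ is an interpolant exactly when $z$ is orthogonal to all sample directions. ∎

For the sample sets introduced in [9, Sec. 5], we obtain [2, Cors. 49, 51].

**Corollary 17.** *Let $S$ have full column rank, put $s^0=0$, and fix $\ell\in\{0,\dots,p\}$. Let $T$ have the columns $s^j-s^\ell$ for $j\in\{0,\dots,p\}\setminus\{\ell\}$, in any order, and put $y=x^0-s^\ell$. Then Theorem 16 applies to every $f$, and*
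$$\alpha^*=\nabla_sf(x^0;S)+\nabla_sf(y;S)-\nabla_sf(y;2S).$$
*In particular, the MN model is a QS model.*

*Proof.* Clearly $\operatorname{col}(T)=\operatorname{col}(S)$. The set $Y=\{y+s^i+s^j:0\le i\le j\le p\}$ consists of the vertices $y+2s^i$ of a simplex and its edge midpoints. Extend the barycentric coordinates $\mu_0,\dots,\mu_p$ affinely to $\mathbb R^n$. The quadratics $\mu_i(2\mu_i-1)$ and $4\mu_i\mu_j$, $i<j$, form the classical Lagrange basis [4]: each equals 1 at its own point of $Y$ and 0 at the others. So an interpolant $Q=(\alpha,H)$ exists, with $H$ symmetric.

Put $w=\frac12(S^\top)^\dagger\operatorname{diag}(S^\top HS)$. For every $x$ and $\tau\ne0$, we have $\nabla_sQ(x;\tau S)=\Pi\nabla Q(x)+\tau w$. The three GSGs in the statement use only points of $Y$, so their combination equals
$$(\Pi\alpha+w)+(\Pi\nabla Q(y)+w)-(\Pi\nabla Q(y)+2w)=\Pi\alpha=\alpha^*.\qquad ∎$$

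### 5.2 The case of different $T_i$

The remaining case is settled by inspection, as in [2, Thms. 53, 55].

**Theorem 18.** *Let $S=[e^1\cdots e^p]$ consist of coordinate vectors, and let $T_i=[-e^i]$ and $Y=\{x^0,\,x^0\pm e^i:i\in[p]\}$. The conclusions of Theorem 16 hold with*
$$\alpha^*=\tfrac12\big(\nabla_sf(x^0;S)+\nabla_sf(x^0;-S)\big),\qquad H^*=\nabla_s^2f(x^0;S;T_{1:p}).$$

*Proof.* Interpolation prescribes $\alpha_i=\frac12\big(f(x^0+e^i)-f(x^0-e^i)\big)$ and $H_{ii}=\sigma_i$ for $i\in[p]$, and nothing else. The MN model sets all other entries to zero, while an MFN model need only do so for $H$. Since $(S^\top)^\dagger=S$, Definition 1 and (3) show that the pair with all other entries zero is $(\alpha^*,H^*)$. ∎

## 6 Conclusion

The fully linear bounds, directional Hessian bounds, and coincidence theorems of [2] can all be proved without Lagrange multipliers and with no loss in the constants. It is enough to compare the models with a well-chosen interpolant: a corrected Taylor polynomial for the error bounds, and a projected interpolant for the coincidence theorems.

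The comparison in Theorem 6 uses only that the model minimizes a norm of its coefficients. After adjusting constants, it therefore applies to weighted and non-Euclidean norms as well. We have not determined the best possible constants, and this remains a question for future work.
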